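# The minimal class of models under pure noise: a truncated normal law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimal class of models collects the regression models of a given size whose fit is nearly the best. We ask what this class contains when the response is unrelated to the predictors. We answer this for a Gaussian design, at the model sizes where noise explains a fixed fraction of the variance. The absolute coefficients of the best models follow a normal law truncated on both sides, with explicit endpoints. The entropy of this law determines the constant term in an expansion of the best fit. We also find the size of the class and all the coefficient distributions that occur in it. The class contains exponentially many almost disjoint models, and best models of different sizes are almost disjoint as well. For a small tolerance, a stationary swap search needs exponential time to visit two dissimilar members, whatever its temperature.

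## 1 Introduction

When predictors greatly outnumber observations, many regression models may fit the data about equally well. Nevo and Ritov (2015) proposed to report all of them. They defined a minimal class of models, searched it by simulated annealing, and drew conclusions from its composition: which predictors recur, which replace each other, and what changes with the model size.

Such conclusions need a baseline. A minimal class is never empty, even if the response is independent of every predictor. What does the class look like in that case?

For very small models, the best spurious fit is essentially obtained by collecting the largest marginal correlations (Fan, Shao and Zhou, 2018). We consider larger models, whose spurious $R^2$ stays away from zero and one. Here the limit of the best fit is known from the theory of lossy compression. However, that limit is attained by very different models, some with equal coefficients and some with exponentially decaying ones. It therefore does not identify the best models.

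We show that the tie is broken by entropy. No part of a model can fit better than the best model of that smaller size, and this restricts the distribution of the coefficients. Among the distributions that obey the restriction, the best models have the one of largest entropy. It is a truncated normal law, and it obeys the restriction strictly. So a substantial part of a best model is never close to best for its own size, and this determines how good models overlap.

Section 2 sets up the problem and reviews earlier work. Section 3 describes the class, and Section 4 discusses the scope of the results. All proofs are in the appendix.

## 2 Description of the problem

Let $X$ be an $n\times p$ matrix of predictors and let $Y\in\mathbb R^n$ be the response. A model is a set $S\subseteq\{1,\dots,p\}$. Its least squares estimator is $\hat\beta_S$, and its mean squared error (MSE) is $\rho(S)=n^{-1}\|Y-X_S\hat\beta_S\|^2$. The minimal class of size $\kappa$ and efficiency $\eta\ge0$ is
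$$\mathcal G=\mathcal G(\kappa,\eta)=\{S:\ |S|=\kappa,\ \rho(S)\le\rho_*+\eta\},\qquad \rho_*=\min_{|S|=\kappa}\rho(S).$$

For $b\in\mathbb R^\kappa$, let $\nu[b]$ be the empirical distribution of $\sqrt\kappa|b_1|,\dots,\sqrt\kappa|b_\kappa|$. We call $\nu_S=\nu[\hat\beta_S]$ the *profile* of $S$. For a law $\nu$ on $[0,\infty)$, let $q_\nu$ be its quantile function in nonincreasing order, and put
$$M_\nu(s)=\int_0^s q_\nu(u)^2\,du .$$
Thus $M_{\nu_S}(t/\kappa)$ is the sum of the $t$ largest squared coefficients of $S$.

We compare profiles by the Wasserstein distance $W_2(\nu,\nu')=\|q_\nu-q_{\nu'}\|_{L^2(0,1)}$, which satisfies $W_2(\nu[b],\nu[b'])\le\|b-b'\|$. The entropy of a law with density $f$ is $h(\nu)=-\int f\log f$, and it is $-\infty$ if there is no density. KL denotes relative entropy. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

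We assume the following.

- **(A1)** The entries of $X$ are i.i.d. $N(0,1)$, $Y$ is independent of $X$, and $\|Y\|^2=n$.
- **(A2)** $p/n\to\infty$ and $\log p=o(n^{1/7})$.
- **(A3)** $\kappa\le n$ and $2\kappa L/n\to\tau\in(0,\infty)$, where $L=\log(p/\kappa)$.

The norm of $Y$ only fixes the units. Assumption (A2) covers the growth $p=n^a$, $a>1$, used by Nevo and Ritov. The assumptions imply $L\to\infty$, $n/\kappa\sim2L/\tau$ and $L^6=o(\kappa)$.

### 2.1 Relation to other work

Fan, Shao and Zhou (2018) approximate the distribution of the best spurious fit for general sub-Gaussian designs. For uncorrelated predictors and $\kappa\log(pn)=o(n^{1/7})$, they show that $n(1-\rho_*)$ behaves like the sum of the $\kappa$ largest of $p$ independent $\chi_1^2$ variables. In that range $\rho_*\to1$.

Under (A3), $\rho_*\to e^{-\tau}$. This is the Gaussian distortion-rate function at rate $\tau/2$, and we do not claim this limit as new. Fletcher, Rangan, Goyal and Ramchandran (2006) and Jeong and Kim (2009) connect sparse approximation with rate-distortion theory. The work closest to ours concerns sparse regression codes, whose coefficients are prescribed in advance. Venkataramanan, Joseph and Tatikonda (2014) and Venkataramanan and Tatikonda (2017) attain $e^{-\tau}$ with equal coefficients. Venkataramanan, Sarkar and Tatikonda (2014) attain it greedily with exponentially decaying coefficients, up to an error of order $\log L/L$. We let least squares choose the coefficients, find their law, and determine $\rho_*$ up to $o(1/L)$.

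Nakanishi-Ohno, Obuchi, Okada and Kabashima (2016) count models of a given fit when $\kappa$, $n$ and $p$ are proportional, using the nonrigorous replica method. Gamarnik and Zadik (2022) analyze regression with binary coefficients, including its pure noise version, and prove a gap in the possible overlaps with a planted model. Chen, Sheehan and Zadik (2024) study the resulting bottlenecks for Markov chains. Our gap is between spurious models, and it comes from the shape of the limiting profile.

Truncated second moment arguments appear in Venkataramanan and Tatikonda (2017) and Gamarnik and Zadik (2022). The idea of completing a weak second moment bound by concentration is due to Frieze (1990).

## 3 The class under pure noise

### 3.1 Coefficients and size

Put $r=1-e^{-\tau}$. No model of size $s\kappa$ has $R^2$ noticeably above $1-e^{-\tau s}$. This suggests the set of *admissible* profiles
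$$\mathcal A=\{\nu:\ M_\nu(s)\le1-e^{-\tau s}\text{ for }0\le s\le1,\ \ M_\nu(1)=r\}.$$
Letting $s\to0$ and $s\to1$ shows that admissible laws are supported on $[\sqrt{\tau e^{-\tau}},\sqrt\tau]$. Two laws on this interval will be important:
$$\mu_\tau(dx)=\frac{2}{\tau x}\,dx,\qquad \nu_\tau(dx)\propto e^{-\lambda x^2}dx,\qquad \sqrt{\tau e^{-\tau}}\le x\le\sqrt\tau .$$
Here $\lambda$ is chosen so that $\int x^2d\nu_\tau=r$. The law $\mu_\tau$ satisfies $M_{\mu_\tau}(s)=1-e^{-\tau s}$ for all $s$.

**Proposition 1.** *The constant $\lambda$ exists, is unique and is positive. The set $\mathcal A$ is convex and compact, and*
$$M_{\nu_\tau}(s)<1-e^{-\tau s}\qquad\text{for }0<s<1. \tag{1}$$
*For $\nu\in\mathcal A$ we have $J(\nu):=h(\nu_\tau)-h(\nu)=\mathrm{KL}(\nu\|\nu_\tau)$. Hence $\nu_\tau$ is the unique maximizer of entropy on $\mathcal A$.*

Our main result is the following.

**Theorem 1.** *Let (A1)–(A3) hold.*

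*(a) The best fit satisfies*
$$\frac{n-\kappa}{2\kappa}\log\frac1{\rho_*}=\log\frac p\kappa+\frac12\log\frac{2n}{\pi\kappa}+1+h(\nu_\tau)+o_p(1).$$

*(b) If $\eta=o(\kappa/n)$, then $\max_{S\in\mathcal G}W_2(\nu_S,\nu_\tau)\to0$ in probability.*

Part (b) applies in particular to the best subset. Apart from a vanishing fraction, its values $\sqrt n|\hat\beta_j|$ lie asymptotically between $\sqrt{2L\rho_*}$ and $\sqrt{2L}$, and they fill this range. A plain union bound gives only an upper bound in (a), with the larger entropy of an untruncated half-normal law. The theorem shows that this bound is not sharp.

The class begins to contain other profiles when $\eta$ is of order $\kappa/n$. We therefore add:

- **(A4)** $\eta=(c+o(1))\,2e^{-\tau}\kappa/n$ for some $c\in[0,\infty)$.

**Theorem 2.** *Let (A1)–(A4) hold, and fix $\epsilon>0$.*

*(a) The set $\{\nu_S:S\in\mathcal G\}$ converges in probability, in Hausdorff distance, to $\mathcal A_c=\{\nu\in\mathcal A:J(\nu)\le c\}$.*

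*(b) Let $\nu\in\mathcal A$ with $J(\nu)<c$. For every sufficiently small $\zeta>0$, w.h.p.*
$$\Bigl|\frac1\kappa\log\#\{S\in\mathcal G:W_2(\nu_S,\nu)\le\zeta\}-\bigl(c-J(\nu)\bigr)\Bigr|\le\epsilon .$$

*(c) $\log|\mathcal G|=c\kappa+o_p(\kappa)$. Moreover, w.h.p. $\mathcal G$ contains at least $e^{(c-\epsilon)\kappa}$ models, any two of which share at most $\epsilon\kappa$ predictors.*

### 3.2 Overlaps and the search algorithm

We next find the best fit available at each overlap with a member of the class.

**Theorem 3.** *Let (A1)–(A3) hold, let $\eta\to0$, and fix $K\ge1$. Uniformly over $S\in\mathcal G$, $0\le t\le\kappa$ and $t\le k\le K\kappa$,*
$$\min\{\rho(S'):|S'|=k,\ |S'\cap S|=t\}=e^{-\tau(k-t)/\kappa}\bigl(1-M_{\nu_S}(t/\kappa)\bigr)+o_p(1).$$
*If $\eta=o(\kappa/n)$, the right side is $e^{-\tau k/\kappa}\Psi(t/\kappa)+o_p(1)$, where $\Psi(s)=e^{\tau s}(1-M_{\nu_\tau}(s))$.*

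The unrestricted minimum at size $k$ is $e^{-\tau k/\kappa}+o_p(1)$. So $\Psi(s)$ is the factor paid for keeping exactly a fraction $s$ of a best model. By (1), it exceeds one for $0<s<1$.

Forward selection adds, at each step, the predictor that lowers the MSE most. Let $F_k$ be its model after $k$ steps.

**Corollary 1.** *Let (A1)–(A3) hold.*

*(a) If $\eta=o(\kappa/n)$ and $\epsilon>0$, then w.h.p. no two members of $\mathcal G$ share between $\epsilon\kappa$ and $(1-\epsilon)\kappa$ predictors.*

*(b) If $k/\kappa\to\alpha\in(0,\infty)\setminus\{1\}$, the best models of sizes $k$ and $\kappa$ share $o_p(\kappa)$ predictors.*

*(c) $\rho(F_\kappa)-\rho_*=o_p(1)$. However, $W_2(\nu_{F_\kappa},\mu_\tau)=o_p(1)$, and $F_\kappa$ shares only $o_p(\kappa)$ predictors with the best model.*

At a fixed temperature $\vartheta$ and with positive predictor scores, the algorithm of Nevo and Ritov is a *swap chain*. By this we mean a Markov chain on models of size $\kappa$ that exchanges at most one predictor per step and has stationary law $\Pi_\vartheta(S)\propto e^{-\rho(S)/\vartheta}$. The algorithm is meant to pass through many different members of $\mathcal G$.

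**Theorem 4.** *There are $c_0,c_1>0$, depending only on $\tau$, such that under (A1)–(A4) with $c\le c_0$ the following holds w.h.p. For every $\vartheta\in(0,\infty]$ and every swap chain started from $\Pi_\vartheta$, the probability that its first $e^{c_1n}$ steps visit two members of $\mathcal G$ sharing at most $\kappa/2$ predictors is at most $e^{-c_1n}$.*

For $c>0$ there are exponentially many such members, by Theorem 2(c). The result does not conflict with the guarantee of Nevo and Ritov, which concerns models of bounded size.

### 3.3 Adding a signal

The same description applies to the surplus predictors when there is a small true model.

**Proposition 2.** *Let $X$ be as in (A1), and let (A2) and (A3) hold. Let $Y=X\beta^0+\varepsilon$, where $\varepsilon\sim N(0,\sigma^2I)$ is independent of $X$ and $\sigma>0$. Suppose that the support $S_0$ and the nonzero entries of $\beta^0$ are fixed, and that $\eta\to0$.*

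*Then w.h.p. every member of $\mathcal G$ contains $S_0$. On this event, the sets $S\setminus S_0$, $S\in\mathcal G$, with their coefficients divided by $\sqrt{\rho(S_0)}$, form the minimal class of a problem satisfying (A1)–(A3). That problem has $n$, $p$ and $\kappa$ reduced by $|S_0|$, and efficiency $\eta/\rho(S_0)$, where $\rho(S_0)\to\sigma^2$ in probability. If also $\liminf n\eta/\kappa>0$, then w.h.p. $\bigcap_{S\in\mathcal G}S=S_0$.*

## 4 Discussion

Under pure noise a minimal class has a definite structure. Its best members have the same coefficient distribution, bounded away from zero, while a slightly larger tolerance admits exponentially many almost disjoint models. Neither large coefficients nor a rich supply of alternative models is therefore evidence of a signal. On the other hand, Proposition 2 supports the rule of treating a predictor as essential when it belongs to every member of the class. The rule needs the whole class, and Theorem 4 shows that a search may see only a narrow part of it.

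The results have several limits. They are asymptotic, with an expansion in $1/\log(p/\kappa)$, and we make no claim about their accuracy in small samples. The proofs use independent Gaussian predictors. Theorem 4 treats chains in equilibrium; it does not cover a cooling schedule from an arbitrary starting point.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

As $\lambda$ runs over $\mathbb R$, the second moment of $\nu_\tau$ decreases continuously and strictly from $\tau$ to $\tau e^{-\tau}$. Since $\tau e^{-\tau}<r<\tau$, there is a unique solution.

The difference between the densities of $\nu_\tau$ and $\mu_\tau$ is nonzero and orthogonal to $1$ and $x^2$. It therefore changes sign at least twice. The ratio of the densities is proportional to $xe^{-\lambda x^2}$, which is monotone if $\lambda\le0$. Hence $\lambda>0$, the ratio is strictly log-concave, and the sign pattern is $-,+,-$.

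It follows that the distribution functions cross exactly once, and that $q_{\mu_\tau}-q_{\nu_\tau}$ is first positive and then negative. So $M_{\mu_\tau}-M_{\nu_\tau}$ strictly increases and then strictly decreases. It vanishes at $0$ and $1$, which gives (1).

The set $\mathcal A$ is a closed set of laws on a compact interval, so it is compact. Its definition says that the law of $x^2$ under $\nu$ precedes that under $\mu_\tau$ in convex order, so it is convex. Finally, the log-density of $\nu_\tau$ is affine in $x^2$ and has the same mean under every $\nu\in\mathcal A$. This gives the formula for $J$. ∎

### A.2 Proof of Theorems 1 and 2

We use five lemmas. Condition on $Y$ and rotate so that $Y=(\sqrt n,0,\dots,0)^T$. Let $z^T$ be the first row of $X$, let $G$ consist of the other rows, and put $\Gamma_S=X_S^TX_S/n$. Then
$$\hat\beta_S=\frac{\Gamma_S^{-1}z_S}{\sqrt n},\qquad 1-\rho(S)=\frac{z_S^T\Gamma_S^{-1}z_S}{n},\qquad Q(S):=\frac1{\rho(S)}-1=z_S^T(G_S^TG_S)^{-1}z_S. \tag{2}$$
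The last identity is the Sherman–Morrison formula. Put $V_S=\|z_S\|^2/Q(S)$. Matrix norms are operator norms unless stated otherwise.

**Lemma 1.** *Let $T\subsetneq S$, $|S|=k<n$, $U=S\setminus T$ and $u=|U|$.*

*(a) Given $X_T$, the ratio $\rho(S)/\rho(T)$ is $\mathrm{Beta}(\frac{n-k}2,\frac u2)$. For $x>0$,*
$$P\bigl(\rho(S)\le x\rho(T)\mid X_T\bigr)\le(en/u)^{u/2}x^{(n-k)/2}.$$
*If $x\le1-k/n$, the bound may be multiplied by $(1-x)^{u/2}$.*

*(b) $\Gamma_S$ is independent of $\rho(S)$. Also, $\hat\beta_S/\|\hat\beta_S\|$ is uniform on the sphere and independent of $\rho(S)$.*

*(c) $V_S$ is $\chi^2_{n-k}$ and independent of $z$. Given $(z,G_T)$, $Q(S)$ is distributed as*
$$Q(T)+\|z_U+\sqrt{Q(T)}\,g\|^2/\chi^2_{n-k},$$
*where $g\sim N(0,I_u)$ is independent of the denominator.*

*(d) If $6\sqrt{k/n}\le\xi\le1$, then $P(\|\Gamma_S-I\|>\xi)\le2e^{-n\xi^2/72}$.*

*Proof.* (a) After projecting out $X_T$, the columns of $X_U$ span a uniformly distributed subspace. This gives the beta law. Put $d=n-k$. For $x\le d/(d+u)$, Chernoff's bound for $x\chi_u^2-(1-x)\chi_d^2\ge0$ is
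$$\Bigl(\frac{(d+u)(1-x)}u\Bigr)^{u/2}\Bigl(\frac{(d+u)x}d\Bigr)^{d/2},$$
and $(1+u/d)^{d/2}\le e^{u/2}$. For larger $x$ the first asserted bound exceeds one.

(b) The column space of a Gaussian matrix is independent of its Gram matrix. Multiplying $X_S$ on the right by an orthogonal matrix preserves its law and $\rho(S)$, and rotates $\hat\beta_S$.

(c) If $A$ is a $k\times k$ standard Wishart matrix with $N\ge k$ degrees of freedom and $b\ne0$ is fixed, then $\|b\|^2/(b^TA^{-1}b)\sim\chi^2_{N-k+1}$ (Muirhead, 1982, Section 3.2). This gives the first claim. Let $P^\perp$ project orthogonally to the columns of $G_T$. Block inversion gives
$$Q(S)=Q(T)+\tilde z^T(G_U^TP^\perp G_U)^{-1}\tilde z,\qquad \tilde z=z_U-G_U^TG_T(G_T^TG_T)^{-1}z_T .$$
Given $(z,G_T)$, the vector $\tilde z$ is $N(z_U,Q(T)I)$ and independent of $P^\perp G_U$. Apply the Wishart identity again.

(d) With probability at least $1-2e^{-nx^2/2}$, all singular values of $X_S/\sqrt n$ are within $\sqrt{k/n}+x$ of one (Davidson and Szarek, 2001). Take $x=\xi/6$. ∎

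Define
$$D(S)=\log\rho(S)+\tau|S|/\kappa,\qquad \Delta(S,S')=D(S)+D(S')-D(S\cap S').$$

**Lemma 2.** *Fix $K\ge1$ and put $a=n/2-K\kappa$. There is a sequence $\xi_n\to0$ such that w.h.p. the following hold for models of size at most $K\kappa$.*

*(a) $\sum_{S,S'}e^{-a\Delta(S,S')}\le e^{a\xi_n}$. In particular $\Delta\ge-\xi_n$ and, taking $S'=\emptyset$, $D\ge-\xi_n$.*

*(b) Start forward selection from any $T$, and forbid any set of at most $\kappa$ further predictors. Every model it reaches has $D\le D(T)+\xi_n$.*

*Proof.* (a) Let $T=S\cap S'$ and $k=|S\cup S'|$. Then $\Delta=\log(B_1B_2B_3)+\tau k/\kappa$, where $B_1=\rho(T)$, $B_2=\rho(S)/\rho(T)$ and $B_3=\rho(S')/\rho(T)$. These variables are independent by Lemma 1(a). Each either equals one or satisfies, for some $u\le K\kappa$,
$$EB^{-a}=1+\int_0^1ax^{-a-1}P(B\le x)\,dx\le1+n(en/u)^{u/2}=e^{o(n)}.$$
There are at most $3^k\binom pk\le e^{kL+o(n)}$ pairs with a given $k$, and $a\tau k/\kappa=kL+o(n)$. So the sum has mean at most $e^{o(n)}$, and Markov's inequality applies.

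(b) Fix $\epsilon\in(0,1)$. Call $j\notin T$ useful if $\rho(T\cup\{j\})\le e^{-(1-\epsilon)\tau/\kappa}\rho(T)$. Given $X_T$, the ratios $\rho(T)/\rho(T\cup\{j\})$ are independent copies of $1+\chi_1^2/\chi^2_{n-|T|-1}$. Since $n(e^{(1-\epsilon)\tau/\kappa}-1)\sim2(1-\epsilon)L$, each $j$ is useful with probability at least $e^{-(1-\epsilon+o(1))L}$.

The number of useful predictors is thus binomial with mean at least $\kappa e^{\epsilon L/2}$. It exceeds $\kappa$ except with probability at most $\exp(-\kappa e^{\epsilon L/2}/8)$. There are only $e^{O(\kappa L)}$ sets $T$. Hence w.h.p. every forward step increases $D$ by at most $\epsilon\tau/\kappa$. Let $\epsilon\to0$ slowly. ∎

In particular, the best MSE at size $k\le K\kappa$ is $e^{-\tau k/\kappa}+o_p(1)$.

**Lemma 3.** *Let $\xi_n'\to0$. Uniformly over $S$ with $|S|=\kappa$ and $\rho(S)\le e^{-\tau}+\xi_n'$, and over $T\subseteq S$,*
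$$\|\Gamma_S-I\|=o_p(1),\qquad 1-\rho(T)=\sum_{j\in T}\hat\beta_{S,j}^2+o_p(1),\qquad W_2(\nu_S,\mathcal A)=o_p(1).$$

*Proof.* By Lemma 1(a), the expected number of such $S$ is at most $e^{o(n)}$. By Lemma 1(b,d), the expected number that also have $\|\Gamma_S-I\|>\xi$ tends to zero for each $\xi>0$. This proves the first claim. The second follows from (2), since $\Gamma_T$ is a principal submatrix of $\Gamma_S$.

Lemma 2(a) now gives $M_{\nu_S}(s)\le1-e^{-\tau s}+o_p(1)$ and $M_{\nu_S}(1)=r+o_p(1)$. Consider any sequence of laws with these two properties. By Helly's theorem, their quantile functions have a subsequence that converges in $L^2(s,1)$ for every $s>0$. Their squared norms on $(0,s)$ are at most $\tau s+o(1)$. So the subsequence converges in $W_2$, and its limit is in $\mathcal A$. This proves the third claim. ∎

From now on in this subsection, $S$ and $S'$ have size $\kappa$. Put $m=n-\kappa$. For fixed $y\in\mathbb R$, define $\rho_y$ by
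$$\frac m{2\kappa}\log\frac1{\rho_y}=L+\frac12\log\frac{2n}{\pi\kappa}+1+y .$$
Then $\rho_y\to e^{-\tau}$, and
$$\rho_y-\rho_{y'}=(y'-y+o(1))\,2e^{-\tau}\kappa/n. \tag{3}$$
Let $h_0=\frac12\log(\pi er/2)$. The sharper bound in Lemma 1(a) gives
$$\binom p\kappa P(\rho(S)\le\rho_y)\le e^{\kappa(h_0-y+o(1))}. \tag{4}$$

**Lemma 4.** *Let $\mathcal C\subseteq\mathcal A$ be closed and nonempty, let $H>\sup_{\mathcal C}h$, and let $y\in\mathbb R$. For small enough $\zeta>0$, w.h.p. at most $e^{\kappa(H-y)}$ models satisfy $\rho(S)\le\rho_y$ and $W_2(\nu_S,\mathcal C)\le\zeta$.*

*Proof.* Put $\omega_S=\hat\beta_S/\|\hat\beta_S\|$. By Lemma 3, w.h.p. all the models in question have $W_2(\nu[\sqrt r\omega_S],\mathcal C)\le2\zeta$. For fixed $S$, this event is independent of $\rho(S)$.

Represent $\omega_S$ as $g/\|g\|$ with $g\sim N(0,I_\kappa)$. Since $\|g\|/\sqrt\kappa$ is independent of the direction and tends to one, the event has probability at most
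$$2P\bigl(W_2(\nu[\sqrt{r/\kappa}\,g],\mathcal C)\le3\zeta\bigr).$$
Here $\nu[\sqrt{r/\kappa}\,g]$ is the empirical law of $\kappa$ independent draws from the law $\varphi$ of $|N(0,r)|$. By Sanov's theorem, it falls in a weakly closed set with probability at most $\exp\{-\kappa\inf\mathrm{KL}(\cdot\|\varphi)+o(\kappa)\}$, the infimum being over that set.

The sets $\{W_2(\cdot,\mathcal C)\le3\zeta\}$ are weakly closed, because $W_2$ is weakly lower semicontinuous and $\mathcal C$ is compact. They decrease to $\mathcal C$ as $\zeta\to0$. Relative entropy has compact level sets, so the infima converge to the infimum over $\mathcal C$. On $\mathcal A$ we have $\mathrm{KL}(\nu\|\varphi)=h_0-h(\nu)$. Now use (4) and Markov's inequality. ∎

The matching lower bound is the main step.

**Lemma 5.** *Let $\nu\in\mathcal A$, $y<H<h(\nu)$ and $\zeta\in(0,1)$. W.h.p. there are at least $e^{\kappa(H-y)}$ models with $\rho(S)\le\rho_y$ and $W_2(\nu_S,\nu)\le\zeta$, any two of which share at most $\zeta\kappa$ predictors.*

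*Proof.* **Step 1: smoothing the profile.** We may assume that $\nu$ has a step density $f$ and that, for some $\delta>0$,
$$M_\nu(1)=r,\qquad M_\nu(s)\le1-e^{-\tau s}-\delta s(1-s). \tag{5}$$

To see this, first apply the map $x\mapsto((1-\xi)x^2+\xi r)^{1/2}$. It replaces $M_\nu(s)$ by $(1-\xi)M_\nu(s)+\xi rs$, which satisfies (5) because $1-e^{-\tau s}$ is strongly concave. The law and its entropy change by $O(\xi)$.

Next, average the density over cells of length $\xi'\ll\xi$, and rescale to restore the second moment. The entropy falls by at most $O(\xi')$. The function $q_\nu^2$ changes uniformly by $O(\xi')$ and keeps its integral, so $M_\nu(s)$ changes by $O(\xi's(1-s))$. Thus (5) survives with a smaller $\delta$.

Letting $s\to0$ and $s\to1$ in (5) gives
$$\tau e^{-\tau}+\delta\le x^2\le\tau-\delta\quad\text{on the support of }\nu. \tag{6}$$

**Step 2: a weighted count.** Choose $y'>y$ with $h(\nu)-y'>H-y$. Put
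$$\bar\rho=\rho_{y'},\qquad \bar r=1-\bar\rho,\qquad \theta=\bar r/\bar\rho,\qquad \Lambda=\kappa/L^2 .$$
Define $v>0$ by $\kappa v^2r=m\bar r+\Lambda$, so that $v^2\sim n/\kappa$. With $\phi$ the standard normal density, let
$$x_j=\frac{|z_j|}v,\qquad w_j=\frac{f(x_j)}{2v\phi(z_j)},\qquad w_T=\prod_{j\in T}w_j .$$
Then $Ew_j=1$, and $w_j\le e^{z_j^2/2}$ for large $n$. Stirling's formula gives
$$\pi_0:=P(\chi_m^2\le m\bar\rho)=\bar\rho^{\,m/2}e^{m\bar r/2+O(\log n)}.$$
Set
$$\bar w=\exp\Bigl\{\frac{m\bar r}2-\kappa h(\nu)-\frac\kappa2\log\frac{2v^2}\pi+2\Lambda\Bigr\},\qquad N_0=\binom p\kappa\frac{\pi_0}{\bar w}=e^{\kappa(h(\nu)-y'+o(1))}.$$

Fix a small $s_1\in(0,\zeta)$, to be specified in Step 3. Let $E_S$ be the event that

1. $V_S\le m\bar\rho$, $\ m\bar r\le\|z_S\|^2\le m\bar r+2\Lambda$, and $w_S\le\bar w$;
2. $W_2(\nu_S,\nu)\le\zeta/2$;
3. $1-\rho(T)\le(\tau-\delta/2)|T|/\kappa$ for every $T\subseteq S$;
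4. $\log(\rho(T)/\rho(S))\ge(\tau+\delta_1)|S\setminus T|/\kappa-\epsilon_n/L$ for every $T\subseteq S$ with $|T|>s_1\kappa$.

Condition 1 implies $Q(S)\ge\theta$, that is, $\rho(S)\le\bar\rho$. By Lemma 1(c),
$$d\tilde P=w_S\,1\{V_S\le m\bar\rho\}\,dP/\pi_0$$
is a probability measure, under which the $x_j$, $j\in S$, are i.i.d. with law $\nu$. We claim that for any $s_1$ there are $\delta_1>0$ and $\epsilon_n\to0$ such that $\tilde P(E_S)\ge1/2$ for large $n$.

Under $\tilde P$ we have $\|z_S\|^2=m\bar r+\Lambda+O_p(L\sqrt\kappa)$ and $\sum_{j\in S}\log f(x_j)=-\kappa h(\nu)+O_p(\sqrt\kappa)$. Since $L\sqrt\kappa=o(\Lambda)$, condition 1 has probability tending to one. The empirical law of the $x_j$ also converges to $\nu$. By Lemma 1(b,d) and (4),
$$\tilde P\bigl(\text{condition 1},\ \|\Gamma_S-I\|>L^{-1/3}\bigr)\le\frac{\bar w}{\pi_0}P(\rho(S)\le\bar\rho)\,2e^{-nL^{-2/3}/72}\le e^{O(\kappa)-nL^{-2/3}/72}\to0 .$$
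So we may assume $\|\Gamma_S-I\|\le L^{-1/3}$. Conditions 2 and 3 then follow from (2) and (6).

For condition 4, write $\hat\beta_S=\alpha z_S/\sqrt n+\beta^\perp$ with $\beta^\perp$ orthogonal to $z_S$. We have $|\alpha-1|+\|\beta^\perp\|=O(L^{-1/3})$. Given $z_S$, the measure $\tilde P$ is invariant under right multiplication of $X_S$ by orthogonal matrices that fix $z_S$. Hence the direction of $\beta^\perp$ is uniform in the orthogonal complement of $z_S$, and
$$\tilde E\bigl(\|\beta^\perp\|_4^4/\|\beta^\perp\|^4\bigr)\le\frac{3\kappa}{\kappa^2-1}\le\frac4\kappa .$$
With $\tilde P$-probability at least $3/4$, this ratio is at most $16/\kappa$. In that case, for every $U\subseteq S$ with $|U|=s\kappa$, the Cauchy–Schwarz inequality gives
$$\|\beta^\perp_U\|^2\le4\sqrt s\,\|\beta^\perp\|^2=O\bigl(L^{-1/6}(s+1/L)\bigr).$$
Therefore, uniformly in $U$,
$$\sum_{j\in U}\hat\beta_{S,j}^2=\frac1\kappa\sum_{j\in U}x_j^2+o(s+1/L).$$

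By (5), (6) and the convergence of the empirical law, for $s\le1-s_1$ and large $n$,
$$\frac1\kappa\sum_{j\in U}x_j^2\ge\max\bigl\{(\tau e^{-\tau}+\delta)s,\ e^{-\tau}(e^{\tau s}-1)+\delta s(1-s)-o(1)\bigr\}\ge e^{-\tau}(e^{\tau s}-1)+\frac{\delta s_1s}2 .$$
We used the first entry of the maximum for $s$ below a small constant, and the second otherwise.

Let $T=S\setminus U$, and extend $\hat\beta_T$ by zeros. Then
$$\rho(T)-\rho(S)=(\hat\beta_T-\hat\beta_S)^T\Gamma_S(\hat\beta_T-\hat\beta_S)\ge(1-L^{-1/3})\sum_{j\in U}\hat\beta_{S,j}^2 .$$
Since $\rho(S)\le\bar\rho\to e^{-\tau}$, we get $\rho(T)/\rho(S)\ge e^{\tau s}+\delta s_1s/3-o(1/L)$. Taking logarithms gives condition 4 and proves the claim.

Consequently, $Z=\sum_Sw_S1_{E_S}$ satisfies
$$\bar wN_0/2\le EZ\le\bar wN_0 .$$

**Step 3: small overlaps.** Fix $S$. For another model $S'$, put $T=S\cap S'$, $t=|T|$, $U=S'\setminus T$, and
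$$\psi(S')=E(w_{S'}1_{E_{S'}}\mid X_S)=E(w_{S'}1_{E_{S'}}\mid X_T).$$
Suppose that $t\le s_1\kappa$. By condition 3, $\psi(S')=0$ unless
$$Q:=Q(T)\le\frac{\tau-\delta/2}{1-\tau s_1}\cdot\frac t\kappa . \tag{7}$$
For small $s_1$ this implies $Q<\bar r/2$. By Lemma 1(c) and the exponential Markov inequality,
$$\begin{aligned}
P(Q(S')\ge\theta\mid z,G_T)&\le Ee^{-\theta\chi_m^2/2}\;E_g\exp\Bigl\{\frac{\theta\|z_U+\sqrt Qg\|^2}{2(\theta-Q)}\Bigr\}\\
&=\bar\rho^{\,m/2}\Bigl(\frac{1-Q/\theta}{1-Q/\bar r}\Bigr)^{|U|/2}\exp\Bigl\{\frac{\|z_U\|^2}{2(1-Q/\bar r)}\Bigr\}.
\end{aligned}$$
The middle factor is at most $e^{\kappa Q/\bar r}$. Under condition 1 for $S'$,
$$\frac{\|z_U\|^2}{1-Q/\bar r}\le m\bar r+\frac{mQ}{1-Q/\bar r}+4\Lambda-\|z_T\|^2 .$$
Multiply by $w_Tw_U$ and integrate over $z_U$, using $w_T\le e^{\|z_T\|^2/2}$ and $Ew_U=1$. As $\log n=O(\Lambda)$, this gives
$$\psi(S')\le\pi_0\exp\Bigl\{\frac{mQ}{2(1-Q/\bar r)}+\frac{\kappa Q}{\bar r}+O(\Lambda)\Bigr\}\le\pi_0\exp\Bigl\{\Bigl(1-\frac\delta{4\tau}\Bigr)tL+O(\Lambda)\Bigr\}.$$
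The last inequality follows from (7) and $m/\kappa\sim2L/\tau$, once $s_1$ is small enough in terms of $\delta$ and $\tau$. We fix such an $s_1$.

At most $\binom p\kappa\binom\kappa te^{-tL}$ models overlap $S$ in $t$ predictors. Thus
$$\sum_{S':\,t\le s_1\kappa}\psi(S')\le\bar wN_0\,e^{O(\Lambda)}\bigl(1+e^{-\delta L/(4\tau)}\bigr)^\kappa=\bar wN_0\,e^{O(\Lambda)}. \tag{8}$$

**Step 4: large overlaps.** Suppose that $t>s_1\kappa$ and $u=\kappa-t\ge1$. Condition 4 and Lemma 1(a) give, with $\delta_2=\delta_1/(2\tau)$,
$$\psi(S')\le\bar w\,(en/u)^{u/2}e^{-(1+\delta_2)uL+o(\kappa)} .$$
There are at most $\binom\kappa u\binom pu\le(e\kappa/u)^{2u}e^{uL}$ such models. Define $\gamma_n$ by $\gamma_n^{5/2}=(n/\kappa)^{1/2}e^{-\delta_2L}$, and note that $\gamma_n\to0$. These models contribute at most
$$\bar we^{o(\kappa)}(e\kappa\gamma_n/u)^{5u/2}\le\bar we^{o(\kappa)+5\kappa\gamma_n/2}.$$
The model $S'=S$ contributes at most $\bar w$. Summing over $u$,
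$$\sum_{S':\,t>s_1\kappa}\psi(S')\le\bar we^{o(\kappa)}. \tag{9}$$

**Step 5: extracting the models.** Let $Z_2$ be the part of the double sum $Z^2$ that comes from ordered pairs with overlap above $s_1\kappa$, including the diagonal. Since $N_0$ is exponentially large in $\kappa$, (8) and (9) give
$$EZ_2\le\bar w^2N_0e^{o(\kappa)},\qquad EZ^2\le(\bar wN_0)^2e^{O(\Lambda)} .$$
The Paley–Zygmund inequality gives $P(Z\ge\bar wN_0/4)\ge e^{-O(\Lambda)}$. Markov's inequality gives $P(Z_2>e^{\kappa/L}EZ_2)\le e^{-L\Lambda}$, which is much smaller. So $Z^2/Z_2\ge N_0e^{-o(\kappa)}$ with probability at least $e^{-O(\Lambda)}$.

By the theorem of Motzkin and Straus (1965), a graph with adjacency matrix $A$ has an independent set of size at least $(\sum_i b_i)^2/b^T(I+A)b$, for every nonzero $b\ge0$. Apply it to the models for which $E_S$ holds, with weights $w_S$, joining two models when their overlap exceeds $s_1\kappa$. With probability at least $e^{-O(\Lambda)}$, we obtain $N=\lceil e^{\kappa(H-y)}\rceil$ such models with pairwise overlaps at most $\zeta\kappa$.

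Now let $B=\{b\in\mathbb R^\kappa:W_2(\nu[b],\nu)\le\zeta/2\}$, and define
$$\Phi(X)=\min_{\mathcal F}\ \max_{S\in\mathcal F}\ \min_{b\in B}\|Y-X_Sb\| .$$
Here $\mathcal F$ runs over families of $N$ models with pairwise overlaps at most $\zeta\kappa$. We have shown that $P(\Phi\le\sqrt{n\bar\rho})\ge e^{-O(\Lambda)}$.

Vectors in $B$ have norm at most 2, so $\Phi$ is 2-Lipschitz in the Frobenius norm. Gaussian concentration gives $P(|\Phi-E\Phi|\ge x)\le2e^{-x^2/8}$. Hence $E\Phi\le\sqrt{n\bar\rho}+O(\sqrt\Lambda)$, and w.h.p.
$$\Phi^2/n\le\bar\rho+O(L^{-3/2})\le\rho_y ,$$
where the last step uses (3).

For each model $S$ in a minimizing family, and its minimizing $b\in B$, we have
$$(b-\hat\beta_S)^T\Gamma_S(b-\hat\beta_S)\le\rho_y-\rho_*=o_p(1).$$
Lemma 3 gives $\|b-\hat\beta_S\|=o_p(1)$ uniformly, so $W_2(\nu_S,\nu)\le\zeta$ w.h.p. ∎

We can now prove the theorems. Write $h_\tau=h(\nu_\tau)$. Lemmas 3 and 4, with $\mathcal C=\mathcal A$, show that for each $\epsilon>0$, w.h.p. at most $e^{\kappa(h_\tau-y+\epsilon)}$ models have $\rho(S)\le\rho_y$. So there are none if $y>h_\tau$. Lemma 5, with $\nu=\nu_\tau$, shows that there are some if $y<h_\tau$. This proves Theorem 1(a).

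Together with (3) and (A4), it follows that for every $\epsilon>0$, w.h.p.
$$\{S:\rho(S)\le\rho_{h_\tau-c+\epsilon}\}\subseteq\mathcal G\subseteq\{S:\rho(S)\le\rho_{h_\tau-c-\epsilon}\}. \tag{10}$$
Theorem 2(b) follows from (10), Lemma 4 with $\mathcal C=\{\nu\}$, and Lemma 5. Theorem 2(c) follows from (10), the upper bound above, and Lemma 5 with $\nu=\nu_\tau$. When $c=0$, its lower bounds hold because $\mathcal G$ is nonempty.

For Theorem 2(a), let $\mathcal C=\{\nu\in\mathcal A:W_2(\nu,\mathcal A_c)\ge\epsilon\}$. This set is compact and $J$ is lower semicontinuous, so $\sup_{\mathcal C}h<h_\tau-c$. By Lemma 4 and (10), w.h.p. no profile of $\mathcal G$ lies in a small neighborhood of $\mathcal C$. By Lemma 3, all of them are then within $2\epsilon$ of $\mathcal A_c$. As $\mathcal A_0=\{\nu_\tau\}$, this settles the case $c=0$, which is Theorem 1(b).

If $c>0$, mixing with $\nu_\tau$ shows that $\{\nu\in\mathcal A:J(\nu)<c\}$ is dense in $\mathcal A_c$. Applying Theorem 2(b) to a finite $\epsilon$-net from this dense set gives the other half of the Hausdorff convergence. ∎

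### A.3 Proof of Theorem 3 and Corollary 1

Every $S\in\mathcal G$ has $D(S)=o_p(1)$. By Lemma 2(a), $D(S')\ge D(S\cap S')-o_p(1)$. Conversely, by Lemma 2(b), any $T\subseteq S$ can be extended to size $k$ while avoiding $S\setminus T$, with $D(S')\le D(T)+o_p(1)$. The minimum in the theorem is therefore
$$e^{-\tau(k-t)/\kappa}\min_{T\subseteq S,\,|T|=t}\rho(T)+o_p(1).$$
By Lemma 3, the minimum over $T$ is $1-M_{\nu_S}(t/\kappa)+o_p(1)$. Theorem 1(b) gives the second form.

The function $\Psi$ is continuous and exceeds one on $(0,1)$. Hence, for $\eta=o(\kappa/n)$, a model of size $O(\kappa)$ with $D=o_p(1)$ shares either $o_p(\kappa)$ or $\kappa-o_p(\kappa)$ predictors with each member of $\mathcal G$. This gives Corollary 1(a), and (b) for $\alpha<1$. For $\alpha>1$, exchange the two sizes and replace $\tau$ by $\alpha\tau$.

For (c), Lemma 2 gives $D(F_k)=o_p(1)$ uniformly in $k\le\kappa$. Apply Lemma 3 with $S=F_\kappa$ and $T=F_k$. It shows that $\nu_{F_\kappa}$ approaches $\mathcal A$ and that $M_{\nu_{F_\kappa}}(s)\ge1-e^{-\tau s}-o_p(1)$. So the profile converges to $\mu_\tau$.

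By the dichotomy above, $F_{\lfloor\kappa/2\rfloor}$ shares $o_p(\kappa)$ predictors with the best model. Then $F_\kappa$ shares at most $\kappa/2+o_p(\kappa)$, and the dichotomy reduces this to $o_p(\kappa)$. ∎

### A.4 Proof of Theorem 4

Put $b_0=\frac12\log\Psi(1/2)>0$. The compact sets $\mathcal A_c$ decrease to $\{\nu_\tau\}$ as $c\to0$. By Theorem 2(a) and Lemma 3, we can choose $c_0>0$ so that w.h.p.
$$D(T)-D(S)\ge b_0\qquad\text{whenever }T\subset S\in\mathcal G\text{ and }|T|=\lfloor\kappa/2\rfloor .$$

Let $\mathcal R$ be the set of models of size $\kappa$ that share exactly $\lfloor\kappa/2\rfloor$ predictors with some member of $\mathcal G$. Each $S'\in\mathcal R$ has $\Delta(S,S')\le D(S')-b_0$ for some $S$. By Lemma 2(a) with $K=1$, simultaneously for all $x$,
$$\#\{S'\in\mathcal R:D(S')\le x\}\le e^{a(x-b_0+\xi_n)} .$$
This count is zero for $x<b_0/2$.

Let $b_0/2\le x\le\tau$ and $t=\lfloor\kappa(x-\xi_n)/\tau\rfloor$. Every set of size $t$ has $D\le x-\xi_n$, because its MSE is at most one. By Lemma 2(b), it extends to a model of size $\kappa$ with $D\le x$. Each model has $2^\kappa$ subsets, so
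$$\#\{S':|S'|=\kappa,\ D(S')\le x\}\ge2^{-\kappa}\binom pt\ge e^{nx/2-o(n)} .$$

All models of size $\kappa$ have $D\le\tau$. Thus $\mathcal R$ makes up at most a fraction $e^{-b_0n/4}$ of every nonempty sublevel set of $D$. The law $\Pi_\vartheta$ is a mixture of uniform laws on such sets. Hence $\Pi_\vartheta(\mathcal R)\le e^{-b_0n/4}$ for every $\vartheta$.

A swap changes the overlap with a fixed model by at most one. So a path between two members of $\mathcal G$ that share at most $\kappa/2$ predictors must meet $\mathcal R$. Stationarity and a union bound over the steps prove the theorem with $c_1=b_0/9$. ∎

### A.5 Proof of Proposition 2

Fix $A\subseteq S_0$, condition on $(X_{S_0},\varepsilon)$, and project orthogonally to the columns of $X_A$. The columns outside $S_0$ become independent standard Gaussian vectors in dimension $n-|A|$, independent of the projected response. By Lemma 2, the best MSE among models of size $\kappa$ with $S\cap S_0=A$ converges in probability to
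$$e^{-\tau}\Bigl(\sigma^2+\sum_{j\in S_0\setminus A}(\beta_j^0)^2\Bigr).$$
There are finitely many sets $A$, and $A=S_0$ is the unique minimizer. So w.h.p. every member of $\mathcal G$ contains $S_0$. Projecting out $X_{S_0}$ preserves the residuals and the remaining coefficients of these models. After normalizing the response, this gives the stated pure noise problem.

For the last claim, divide the predictors outside $S_0$ into $\ell$ groups of nearly equal size. Deleting one group changes $L$ by $\log(1-1/\ell)+o(1)$. By Theorem 1(a) and (3), w.h.p. it raises the best MSE by at most $C\kappa/(n\ell)$, where $C$ depends only on $\tau$ and $\sigma$. For a large fixed $\ell$ this is less than $\eta$. Hence w.h.p. each group is avoided by some member of $\mathcal G$. ∎
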